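# Elitist Self-Adaptation with Independent Log-Normal Rates and No Floor: Two Mutation Rates Converge, Three Need Not

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hart proved that many evolutionary algorithms eventually outperform simulated annealing, and he counted variants of evolution strategies and evolutionary programming among them. We ask what happens when these algorithms adapt their own mutation rates. We consider injective functions on bit strings, with the bits divided into blocks. Each block has an inherited rate that is updated by an independent log-normal factor, capped at 1/2, and not bounded below. The algorithms are elitist, their selection ignores the rates, their crossover preserves common bits, and copies of one individual can take over their population.

For every such algorithm and function we determine the probability of missing the optimum in $n$ evaluations. It is $n^{-1/2+o(1)}$, or $(\log n)^{-\nu+o(1)}$ for an explicit integer $\nu\ge1$, or bounded away from zero. The case and the exponent depend only on the function and the blocks. The optimum of every injective function is found almost surely if and only if there are at most two rates. Slowly cooled simulated annealing eventually outperforms all of these algorithms on every injective function.

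## 1 Introduction

We compare evolutionary algorithms (EAs) and simulated annealing (SA) as minimizers of a function $f:\{0,1\}^L\to\mathbf R$. Performance is measured by the *failure probability* $F(n)$, the probability that none of the first $n$ evaluated strings is optimal. The problem is fixed and $n$ tends to infinity.

Hart [10] showed that EAs win this comparison under mild conditions. A finite Markov chain that can always reach the optimum fails with exponentially small probability. By a bound of Ferreira and Žerovnik [7], SA cannot match this on a multimodal function when its temperature tends to zero. Hart includes combinatorial variants of evolution strategies (ES) and evolutionary programming (EP), since their mutation can turn any solution into any other.

The states of his chain are populations of solutions. ES and EP, however, are usually *self-adaptive*: an individual also carries mutation parameters, which are inherited and themselves mutated [2, 16]. Every string can still be generated in every step, but the chain is no longer finite. What becomes of the comparison?

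Previous work gives reason for doubt. Rudolph [15] proved that a success-based step-size rule can make a $(1+1)$ algorithm converge prematurely on a continuous domain. Such a rule shrinks the step after failures, whereas log-normal self-adaptation has no preferred direction. Glickman and Sycara [8] observed self-adapted rates collapsing in experiments, and Kruisselbrink et al. [11] discuss the lower bounds, or *floors*, used to prevent this. The runtime analyses of Dang and Lehre [4], Doerr, Witt and Yang [5], and Case and Lehre [3] treat one rate per individual and keep it away from zero. We know of no earlier result that decides when self-adaptation of several rates finds the optimum.

We decide this for injective $f$, independent log-normal updates without a floor, and the elitist EAs of Assumption 1 below. There are three cases.

- If every non-optimal string can be improved within one block of bits, then $F(n)=n^{-1/2+o(1)}$.
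- If two blocks are sometimes needed and always suffice, then $F(n)=(\log n)^{-\nu+o(1)}$. Here $\nu$ is the least number of improving pairs of blocks at a string that needs two.
- If some string needs three or more blocks, then with positive probability the optimum is never found.

In each case SA with slow cooling is eventually better.

The explanation is Pólya's theorem [14]. It is well known that log-normal adaptation makes the logarithm of a parameter a random walk when selection is neutral (see [9]). A change in $k$ blocks requires $k$ rates to be large at about the same time, which is a return of a $k$-dimensional walk to the origin. Such returns are certain only for $k\le2$, and for $k=2$ their waiting time has a logarithmic tail [6].

In a population the rates are not independent walks, because selection couples them through a common genealogy. Our main step is a renewal construction in which each coordinate is unbiased, up to an exponentially small error, whatever the other coordinates are doing. We then use Lyapunov functions in the manner of Lamperti [12]; see [1, 13] for their use on walks with boundaries. All estimates that we need are proved here.

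Section 2 defines the algorithms, and Section 3 bounds the failure probability of SA. Section 4 analyzes the mutation rates. Section 5 proves the classification and compares the algorithms. Section 6 discusses limitations.

## 2 Background

Throughout, $f$ is injective and $x^*$ is its minimizer. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $f$, on the algorithm and on fixed parameters such as $\epsilon$, but not on time or on the current state.

### 2.1 A Self-Adaptive Evolutionary Algorithm

The bit positions are partitioned into nonempty *blocks* $B_1,\dots,B_g$. An *individual* is a pair $(x,u)$ with $x\in\{0,1\}^L$ and $u\in[0,\infty)^g$. Its mutation rate in block $i$ is $e^{-u_i}/2$. Thus $g=1$ gives a single rate, and $g=L$ gives one rate per bit.

Figure 1 shows the algorithm. The integers $\mu,\lambda\ge1$ and the learning rate $\tau>0$ are arbitrary. The cap on the rates is enforced by truncation, $\Phi(t)=\max(t,0)$, or by reflection, $\Phi(t)=|t|$.

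```
Create and evaluate μ individuals with independent uniform strings
    and fixed vectors u
Repeat
    Repeat λ times
        Select a parent (x,u), and possibly mates, from the population
        Form a string z by crossover (z = x if there is none)
        Set u'_i = Φ(u_i + Z_i), with Z_1,...,Z_g independent N(0,τ²)
        Flip each bit of z in B_i independently with probability exp(-u'_i)/2
        Evaluate the offspring (z,u')
    Choose the next μ individuals from the population and the offspring
```

Figure 1: **A Self-Adaptive Evolutionary Algorithm**

The *record* of a run lists all choices of parents, mates and survivors, all strings and all flips. It omits the vectors $u$. Descent always refers to parents, not to mates.

**Assumption 1** The EA has the following properties.

1. Each selection, crossover and replacement decision is a function of the record and a fresh random number. This function may depend on $f$.
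2. Crossover preserves every bit on which the parent and its mates agree.
3. Replacement keeps the best string evaluated so far.
4. There are $q\ge1$ and $c_0>0$ such that, after any record, if bit flips are suppressed for the next $q$ generations, then a *takeover* occurs with probability at least $c_0$. This means that all members of the resulting population were born in these generations, carry the same string, and descend from a single member of the population at their start.

The $(\mu+\lambda)$ strategy satisfies Assumption 1 if parents and mates are drawn uniformly with replacement. Crossover may be one-point, uniform or absent. Ties may be broken uniformly, either outright or after preferring offspring. A takeover occurs with $q=\mu$ if only one best individual and then its newest copies reproduce, and all ties go to the youngest.

In EP, each member has one offspring and survivors are ranked by tournament score. Suppose that a draw counts as a win, and that equal scores are ordered by fitness and then at random. The copies of a best individual can then double in each generation, and one more generation can remove all parents. So Assumption 1 holds with $q=\lceil\log_2\mu\rceil+1$.

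### 2.2 Simulated Annealing

SA starts from a uniform string. In step $t$ it flips one uniformly chosen bit of its current string $x$ to obtain $x'$. It accepts $x'$ with probability $\min\{1,e^{(f(x)-f(x'))/T_t}\}$. We call the cooling *slow* if $T_t\to0$ and $T_t\log t\to\infty$. An example is $T_t=1/\sqrt{\log(t+1)}$. We write $F_{SA}$ for the failure probability of SA and keep $F$ for the EA.

## 3 Bounds on Simulated Annealing

Both parts of the following lemma are standard. The second is the argument of Ferreira and Žerovnik [7] on which Hart's comparison rests.

**Lemma 1** With slow cooling, $F_{SA}(n)\le\exp(-n^{1-o(1)})$. If $f$ has a local minimum other than $x^*$ with respect to single flips, then also $F_{SA}(n)\ge e^{-o(n)}$.

**Proof.** Between steps $n/2$ and $n$, every proposal is accepted with probability at least $n^{-o(1)}$. So from any state, $L$ consecutive steps visit $x^*$ with probability at least $L^{-L}n^{-o(1)}$. There are at least $cn$ disjoint groups of $L$ such steps, which gives the first bound.

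SA starts at a given local minimum with probability $2^{-L}$. While there, it rejects its $t$th proposal with a positive probability that tends to one. This gives the second bound. ■

## 4 Analysis of the Mutation Rates

### 4.1 Renewals

Group the generations into consecutive *rounds* of length $q$. A round is a *renewal* if no bit flips in it and a takeover occurs. All rates are at most 1/2. Hence, given the entire past, a round is a renewal with probability at least $c_1=c_02^{-Lq\lambda}$.

Number the renewals $m=0,1,\dots$. The *root* of a renewal is the individual whose descendants take over. Let $Y_m$ be the vector $u$ of the root of renewal $m$. Let $X_m$ be the common string at the end of that renewal, which is the best string evaluated so far. *Cycle* $m$ runs from the end of renewal $m$ to the end of renewal $m+1$.

Let $\mathcal F_m$ be generated by everything before renewal $m$ together with the record of that round. It does not reveal the vectors of the individuals born in that round. These $\sigma$-fields increase, and $(X_m,Y_m)$ is adapted to them. Write $P_m$ and $E_m$ for conditioning on $\mathcal F_m$, and abbreviate $y=Y_m$ and $\Delta=Y_{m+1}-Y_m$.

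**Lemma 2** There are $\eta>0$, constants $c(r)>0$ for $r\ge0$, and $\mathcal F_m$-measurable numbers $a_m\in[\tau^2,C]$ with the following properties.

(a) $E_me^{\eta|\Delta|}\le C$, and $Ee^{\eta|Y_0|}\le C$.

(b) For all $i$ and $j$,
$$|E_m\Delta_i|+|E_m\Delta_i\Delta_j-a_m\mathbf 1_{i=j}|+P_m(\text{a bit of }B_i\text{ flips in cycle }m)\le Ce^{-2\eta y_i}.$$

(c) $P_m\big(X_{m+1}=X_m,\ \Delta\in[r,r+q]^g\big)\ge c(r)$.

(d) Suppose that a string better than $X_m$ differs from it only in blocks $i$ with $y_i\le r$. Then $P_m(X_{m+1}\ne X_m)\ge c(r)$.

**Proof.** Give each bit of each offspring a uniform variable, and flip the bit when this variable is below its rate. Fix $\mathcal F_m$, and let $\mathcal T$ be the set of descendants of the root born in renewal $m$.

Given the past before this round, the event that the round has its observed record is the intersection of three independent events. The first concerns the random numbers of Assumption 1.1. The second is the event $\mathcal N$ that, with the observed genealogy, no member of $\mathcal T$ has a flip. It depends only on $y$ and on the Gaussian and uniform variables of $\mathcal T$. The third is the corresponding event for the other offspring.

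Only members of $\mathcal T$ survive the round. So cycle $m$ has the law $\tilde P(\cdot\mid\mathcal N)$, where under $\tilde P$ the variables of $\mathcal T$ are drawn afresh, the record of renewal $m$ is kept as it is, and the algorithm then runs on. Even given the Gaussian variables, $\mathcal N$ has $\tilde P$-probability at least $2^{-Lq\lambda}$.

(a) Let $\kappa$ be the number of rounds in the cycle, so $\tilde P(\kappa>j)\le(1-c_1)^j$. Let $W$ be the sum of $\|Z\|_1$ over $\mathcal T$ and all offspring of the cycle. By the Cauchy–Schwarz inequality,
$$\tilde Ee^{\eta W}\le\sum_{j\ge1}(1-c_1)^{(j-1)/2}\big(Ee^{2\eta\|Z\|_1}\big)^{q\lambda(j+1)/2},$$
which is finite for small $\eta$. Since $|\Phi(u_i+Z_i)-u_i|\le|Z_i|$, the vectors of all these individuals lie within distance $W$ of $y$. In particular $|\Delta|\le W$. The same argument, applied from the start of the run, bounds $Y_0$.

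(b) Let $\ell$ be the number of parent links from root $m+1$ back to root $m$. Then $1\le\ell\le q\kappa$. Put $a_m=\tau^2E_m\ell$.

Let $\mathcal B$ be the event that $W>y_i/2$, or that a bit of $B_i$ flips in $\mathcal T$ or in the cycle. If $W\le y_i/2$, such a flip needs a uniform variable below $e^{-y_i/2}$. Whether a round belongs to the cycle is known before it begins, so
$$\tilde P(\mathcal B)\le\tilde P(W>y_i/2)+Lq\lambda\,\tilde E(\kappa+1)\,e^{-y_i/2}\le Ce^{-cy_i}.$$

Now use the same random variables to run a second process, marked by $\circ$, in which block $i$ never flips. Let $\mathcal N^\circ$ be the event that $\mathcal T$ has no flip in the other blocks. Define $\ell^\circ$ and $\Delta_j^\circ$ for $j\ne i$ as before. Let $\Delta_i^\circ$ be the sum of the variables $Z_i$ along the line of descent between the two roots. The moment bounds on $\kappa$ and $W$ hold for this process too.

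Its record, the event $\mathcal N^\circ$ and the $\Delta_j^\circ$ with $j\neq i$ do not depend on any variable $Z_i$. Given all other variables, $\Delta_i^\circ$ is therefore $N(0,\tau^2\ell^\circ)$. Let $\xi$ be one of
$$\Delta_i,\qquad \Delta_i\Delta_j\ \ (j\ne i),\qquad \Delta_i^2-\tau^2\ell .$$
In each case $\tilde E[\xi^\circ\mathbf 1_{\mathcal N^\circ}]=0$.

Outside $\mathcal B$, the two cycles have the same record and $\Phi$ acts as the identity in coordinate $i$. Thus $\xi\mathbf 1_{\mathcal N}=\xi^\circ\mathbf 1_{\mathcal N^\circ}$ there, and
$$|\tilde E[\xi\mathbf 1_{\mathcal N}]|\le\tilde E[(|\xi|+|\xi^\circ|)\mathbf 1_{\mathcal B}]\le C\tilde P(\mathcal B)^{1/2}.$$
Dividing by $\tilde P(\mathcal N)$ and decreasing $\eta$ gives (b).

(c) Require $Z\in[r,r+1]^g$ for the root's children in $\mathcal T$, and $Z\in[0,1]^g$ for the rest of $\mathcal T$. Require also that $\mathcal N$ holds and that the next round is a renewal. These requirements have probability at least $c(r)$ and imply the event in (c).

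(d) Require $\mathcal N$, and require $Z\in[0,1]^g$ for all of $\mathcal T$ and for the first offspring of the cycle. Before its bits are flipped, this offspring has the string $X_m$. It becomes the given better string with probability at least $(e^{-r-q-1}/2)^L$. Elitism then gives $X_{m+1}\ne X_m$. ■

### 4.2 Drift Estimates

The *drift* of a function $U$ is $\mathcal DU=E_mU(Y_{m+1})-U(Y_m)$. Lemma 2 does not give the sign of the bias when a coordinate is small. The following function absorbs a bias of either sign.

**Lemma 3** There is a convex 1-Lipschitz function $\psi$ on $[0,\infty)$, with $0\le\psi(t)\le t$, such that $\mathcal D\psi(y_i)\ge ce^{-\eta y_i}$ for all $i$.

**Proof.** Let $\psi=0$ on $[0,K]$, and let $\psi'(t)=1-e^{-\eta(t-K)}$ for $t\ge K$. For $y_i\ge K$, convexity gives
$$\psi(y_i+\Delta_i)-\psi(y_i)\ge\psi'(y_i)\Delta_i+\tfrac12\eta e^{-\eta(y_i+1-K)}\mathbf 1_{\Delta_i\ge1}.$$
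By Lemma 2(b,c), the drift is at least $\big(\tfrac12c(1)\eta e^{\eta(K-1)}-C\big)e^{-\eta y_i}$, with $C$ independent of $K$. Fix $K$ so that the bracket is positive. For $y_i<K$, the drift is at least $c(K+1)\psi(K+1)>0$. ■

Let $A$ be a set of $k\ge1$ block indices, and let $|y_A|$ be the Euclidean norm of $(y_i)_{i\in A}$. For a large constant $M$, define
$$Q_A^\pm(y)=3+gM^2+\sum_{i\in A}\big(y_i^2\pm M\psi(y_i)\big).$$
Then $Q_A^\pm\ge3$ and $Q_A^\pm=|y_A|^2+O(1+|y_A|)$. We omit the subscript when $A$ is clear.

**Lemma 4** For a suitable $M$ there is $s_0\ge1$ such that the following hold whenever $|y_A|>s_0$.

(a) If $k\ge3$, then $\mathcal D(Q^+)^{-1/4}\le-c(Q^+)^{-5/4}$.

(b) If $k=2$, then $\mathcal D[\log Q^++(Q^+)^{-1/4}]\ge c(Q^+)^{-5/4}$ and $\mathcal D[\log Q^--(Q^-)^{-1/4}]\le0$.

(c) If $k=1$, then $\mathcal D(Q^+)^\beta\ge c(Q^+)^{\beta-1}$ for $\frac12<\beta<1$, and $\mathcal D(Q^-)^\beta\le-c(Q^-)^{\beta-1}$ for $0<\beta<\frac12$. Here $c$ and $s_0$ depend on $\beta$.

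Moreover, for all $y$ and all integers $p\ge1$ and $t\ge0$,
$$E_m\,Q^+(Y_{m+t})^p\le C_p\,(Q^+(y)+t)^p.\tag{1}$$

**Proof.** Lemma 2(b) gives $\mathcal Dy_i^2=a_m+O(e^{-\eta y_i})$. By Lemma 3 we can choose $M$ so that
$$-C\le\mathcal DQ^-\le ka_m\le\mathcal DQ^+\le C.\tag{2}$$

Let $Q$ be either function. Its increment is $h=2\sum_{i\in A}y_i\Delta_i+O(|\Delta|+|\Delta|^2)$. Apply Lemma 2(b) to each $E_m\Delta_i\Delta_j$, using the larger of $y_i$ and $y_j$. Together with Lemma 2(a), this gives
$$E_mh^2=4a_mQ+O(Q^{1/2}),\qquad E_m|h|^3=O(Q^{3/2}).$$

Suppose that $|G^{(j)}(t)|\le Ct^{\beta-j}$ for $j=1,2,3$ and $t\ge3$. On $\{|h|\le Q/2\}$, the remainder in the second-order Taylor expansion of $G(Q+h)$ is $O(Q^{\beta-3}|h|^3)$. On the complement we have $|\Delta|\ge c\sqrt Q$, and the remainder is bounded by a polynomial in $Q$ and $|\Delta|$. By Lemma 2(a), this part decays faster than every power of $Q$. Hence
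$$\mathcal DG(Q)=G'(Q)\,\mathcal DQ+2a_mQG''(Q)+O(Q^{\beta-3/2}).\tag{3}$$

The expression $kG'(t)+2tG''(t)$ equals $\beta(k+2\beta-2)t^{\beta-1}$ for $G=t^\beta$, and $(k-2)/t$ for $G=\log t$. The function $t^{-1/4}$ is decreasing, while the functions in (b) and (c) are increasing on $[3,\infty)$. In each case (2) lets us replace $\mathcal DQ$ by $ka_m$ in the required direction.

The resulting main terms are $-\frac14(k-\frac52)a_mQ^{-5/4}$ in (a), $\pm\frac18a_mQ^{-5/4}$ in (b), and $\beta(2\beta-1)a_mQ^{\beta-1}$ in (c). For large $Q$, each dominates the error in (3), where we take $\beta=0$ for (b).

Finally, (2) and (3) give $\mathcal D(Q^+)^p\le C(Q^+)^{p-1}$ everywhere. Induction on $p$ gives (1). ■

### 4.3 Waiting Times

Let $H_A(m)$ be the event that every block in $A$ has a flip during cycle $m$. By Lemma 2(b),
$$P_m(H_A(m))\le C\exp\Big(-c\sqrt{Q_A^+(Y_m)}\Big).\tag{4}$$

In the next lemma we start at any finite stopping time, call it time 0, and condition on its past. Let $\zeta_A$ be the first $m\ge1$ for which $H_A(m-1)$ occurs. Let $\sigma$ be the first $m$ with $X_m\ne X_0$.

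**Lemma 5** Let $r=|(Y_0)_A|$, let $t\ge2$ be an integer, and fix $0<\epsilon<1/2$.

(a) If $k\ge3$ and $r\ge s\ge s_0$, then $P\big(\zeta_A<\infty\text{ or }|(Y_m)_A|\le s\text{ for some }m\big)\le C\sqrt{s/r}$.

(b) If $k=2$ and $r\geq1$, then $P(\zeta_A>t)\ge(\log\min\{r^2,t\}-C)/\log t$.

(c) If $k=1$ and $r$ exceeds a constant, then $P(\zeta_A>t)\ge c(r^2+t)^{-1/2-\epsilon}$.

(d) If $k=1$ and a string better than $X_0$ differs from it only in this block, then $P(\sigma>t)\le C\big((1+r^2)/t\big)^{1/2-\epsilon}$.

**Proof.** In (a)–(c), write $Q_m=Q^+(Y_m)$.

(a) Let $\theta$ be the first $m$ with $|(Y_m)_A|\le s$. By Lemma 4(a),
$$Q_{m\wedge\theta}^{-1/4}+c\sum_{j<m\wedge\theta}Q_j^{-5/4}$$
is a nonnegative supermartingale. Its initial value is at most $Cr^{-1/2}$. The first term shows that $P(\theta<\infty)\le C\sqrt{s/r}$. The second term and (4) bound the expected number of events $H_A(j)$ with $j<\theta$ by $Cr^{-1/2}$.

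(b, c) Let $U_m=\log Q_m+Q_m^{-1/4}$ in case (b). Let $U_m=Q_m^\beta$, with $\beta=(1+\epsilon)/2$, in case (c). The Cauchy–Schwarz inequality and (4) give
$$E_m[U_{m+1};H_A(m)]\le CQ_me^{-c\sqrt{Q_m}}.$$
This is smaller than the drift in Lemma 4 when $|(Y_m)_A|$ exceeds a constant $s_1$. Let $\theta$ be the first $m$ with $|(Y_m)_A|\le s_1$. Then $U_{m\wedge\theta}\mathbf 1\{\zeta_A>m\wedge\theta\}$ is a submartingale, and $U_\theta\le C$. Therefore
$$U_0\le C+E[U_t;\zeta_A>t].\tag{5}$$

In case (b), $U_t\le\log t+\log(1+Q_t/t)+1$. Jensen's inequality, (1) and (5) give
$$P(\zeta_A>t)\log t\ge\log Q_0-\log(1+Q_0/t)-C\ge\log\min\{r^2,t\}-C.$$

In case (c), take $r$ so large that $U_0\ge C+1$ in (5). Hölder's inequality and (1) give
$$1\le C_p\,P(\zeta_A>t)^{1-1/p}(Q_0+t)^\beta.$$
The claim follows on choosing $p$ large.

(d) Write $Q_m=Q^-(Y_m)$ and $\beta=1/2-\epsilon$, and put $V_m=(Q_m^\beta+M_1)\mathbf 1\{\sigma>m\}$. For a large constant $M_1$,
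$$E_mV_{m+1}\le V_m-cQ_m^{\beta-1}\mathbf 1\{\sigma>m\}.$$
When $|(Y_m)_A|>s_0$, this follows from Lemma 4(c). Otherwise, on $\{\sigma>m\}$, Lemma 2(d) gives $E_mV_{m+1}\le C+(1-c(s_0))M_1\le V_m-1$.

Consequently $P(Q_m\ge t\text{ for some }m<\sigma)\le V_0t^{-\beta}$ and $E\sum_{m<\sigma}Q_m^{\beta-1}\le CV_0$. If $\sigma>t$ and $Q_m<t$ for all $m<\sigma$, then the sum is at least $t^\beta$. Hence $P(\sigma>t)\le CV_0t^{-\beta}$. ■

We also need to know that the coordinates grow like the square root of time. Given $\epsilon\in(0,1/2)$, call $y$ *$t$-typical* if $t^{1-\epsilon}\le y_i^2\le t^{1+\epsilon}$ for every $i$.

**Lemma 6** Let $t\ge2$, and let $m_0\le t$ be a stopping time. Condition on $\mathcal F_{m_0}$, and suppose that $\max_iY_{m_0,i}^2\le t$.

(a) For every fixed $p$, $P\big(|Y_m|^2>t^{1+\epsilon}\text{ for some }m\in[m_0,2t]\big)\le Ct^{-p}$.

(b) With probability at least $1-Ct^{-\epsilon/2}$, some $Y_m$ with $m\in[t,2t]$ is $t$-typical.

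**Proof.** Part (a) follows from (1) with a high moment, Markov's inequality and a union bound.

For (b), let $D=t^{(1-\epsilon)/2}$, and define $\chi$ by $\chi(0)=0$ and $\chi'(s)=\min\{s/(2D),1\}$. The convexity argument of Lemma 3 gives
$$\mathcal D\chi(y_i)\ge(c/D)\mathbf 1\{y_i\le D\}-Ce^{-2\eta y_i}.$$
Adding a constant multiple of $\psi$ removes the negative term. Summing over time and using (1), we obtain
$$E\,\#\{m\in[m_0,2t]:Y_{m,i}\le D\}\le CD\,EY_{\lfloor2t\rfloor+1,i}\le Ct^{1-\epsilon/2}.$$
So the probability that every $m\in[t,2t]$ has some coordinate $Y_{m,i}\le D$ is at most $Ct^{-\epsilon/2}$. Combine this with (a). ■

## 5 Analysis of Self-Adaptive Evolutionary Algorithms

The failure probability is governed by one number, which depends only on the blocks and on how $f$ orders the strings.

**Definition 1** For $x\ne x^*$, let $\mathcal A(x)$ be the family of sets $A\subseteq\{1,\dots,g\}$ such that some string better than $x$ differs from $x$ in exactly the blocks of $A$. Call $x$ a *trap* if $\mathcal A(x)$ contains no one-element set. Let $\nu$ be the minimum, over all traps $x$, of the number of two-element sets in $\mathcal A(x)$. If there is no trap, let $\nu=\infty$.

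For example, an injective linear function has $\nu=\infty$. When $g=L\ge3$, every value $0\le\nu\le\binom L2$ also occurs. Rank the strings of weight at least three first, heavier before lighter. Follow them with $\nu$ strings of weight two, then the zero string, and then the rest. The zero string is the only trap.

**Theorem 1** Let $f$ be injective, and let the EA of Figure 1 satisfy Assumption 1.

1. If $\nu=0$, then $\lim_{n\to\infty}F(n)>0$.
2. If $1\le\nu<\infty$, then $F(n)=(\log n)^{-\nu+o(1)}$.
3. If $\nu=\infty$, then $F(n)=n^{-1/2+o(1)}$.

**Proof.** Renewal $n$ ends after more than $n$ evaluations. The number of renewals in $t$ rounds dominates a binomial variable with parameters $t$ and $c_1$. Hence
$$P(X_n\ne x^*)\le F(n)\le P(X_{\lfloor cn\rfloor}\ne x^*)+Ce^{-cn},$$
and it suffices to estimate $P(X_n\ne x^*)$. We use three observations.

- **(O1)** If $X_m=x$ and $X_{m+1}\ne x$, then $H_A(m)$ occurs for some $A\in\mathcal A(x)$. Indeed, by Assumption 1.2, a block without flips keeps its value in all individuals throughout the cycle.
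- **(O2)** For every $x$ and $r\ge0$, with positive probability $X_1=x$ and $Y_1\in[r,r+C]^g$. To see this, let all initial strings equal $x$, let the first round be a renewal, and apply Lemma 2(c).
- **(O3)** Each change of $X_m$ is an improvement, so there are fewer than $2^L$ changes.

*Case 1.* Choose a trap $x$ such that all sets in $\mathcal A(x)$ have at least three elements. Start as in (O2). By (O1) and Lemma 5(a), the conditional probability of ever leaving $x$ is at most $2^gC\sqrt{s_0/r}$. This is below 1/2 for large $r$.

*Case 2, lower bound.* Fix a small $\delta>0$. Put $\epsilon=\delta^2$ and $t_{j+1}=t_j^{1+\delta}$, where $t_0$ is a large constant. Choose a trap $x$ with exactly $\nu$ pairs in $\mathcal A(x)$. By (O2), with positive probability $X_1=x$ and $Y_1$ is $t_0$-typical.

Suppose that $X=x$ and $Y$ is $t_j$-typical at a stopping time not exceeding $2t_j$. Consider the next $\lceil2t_{j+1}\rceil$ cycles. For each pair $A$, Lemma 5(b) bounds the probability that $H_A$ occurs in one of them by
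$$1-\frac{1-\epsilon}{1+\delta}+o(1)=\delta+o(1).$$
Here $o(1)\to0$ as $t_0\to\infty$, uniformly in $j$. For each larger set $A$, the probability is $o(1)$ by Lemma 5(a). By Lemma 6(b), $Y$ is $t_{j+1}$-typical at some time in $[t_{j+1},2t_{j+1}]$ with probability $1-o(1)$.

So for large $t_0$, the supposition holds again for $j+1$ with conditional probability at least $1-\nu\delta-\delta^2$. Reaching time $n$ takes $\log\log n/\log(1+\delta)+O(1)$ such steps. Thus
$$P(X_n=x)\ge c\,(\log n)^{\log(1-\nu\delta-\delta^2)/\log(1+\delta)}.$$
The exponent tends to $-\nu$ as $\delta\to0$.

*Case 2, upper bound.* Keep $\delta$, $\epsilon$ and the recursion for $t_j$, but now take $t_0=(\log n)^{2(\nu+1)/\epsilon}$. Let $J$ be the largest index with $2t_J\le n$, so $J\sim\log\log n/\log(1+\delta)$.

Let $m_j$ be the first time in $[t_j,2t_j]$ at which $Y$ is $t_j$-typical. If there is none, put $m_j=\lfloor2t_j\rfloor$ and call $j$ *exceptional*. By Lemmas 2(a) and 6(b), the probability that some $j$ is exceptional is $O(t_0^{-\epsilon/2})=O((\log n)^{-\nu-1})$.

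Call $j$ *idle* if neither $j$ nor $j+1$ is exceptional and $X_{m_{j+1}}=X_{m_j}\ne x^*$. We claim that for large $n$,
$$P(j\text{ is idle}\mid\mathcal F_{m_j})\le\rho:=1-\nu\delta+C_\nu\delta^2,\tag{6}$$
where $C_\nu$ depends only on $\nu$.

We may assume that $j$ is not exceptional and that $x=X_{m_j}\ne x^*$. If $x$ is not a trap, Lemma 5(d) bounds the probability by $Ct_j^{(\epsilon-\delta)/4}=o(1)$. Otherwise choose distinct pairs $A_1,\dots,A_\nu\in\mathcal A(x)$, and put
$$V_m=\sum_{l=1}^\nu\Big[\log Q^-_{A_l}(Y_m)-Q^-_{A_l}(Y_m)^{-1/4}\Big]-M_2\mathbf 1\{X_m\ne x\}.$$
Each bracket is nonnegative and equals $\log(1+|(Y_m)_{A_l}|^2)+O(1)$.

By Lemma 4(b), a bracket can have positive drift only when $|(Y_m)_{A_l}|\le s_0$. In that case its drift is bounded, and by Lemma 2(d) the process leaves $x$ with probability at least $c(s_0)$. So for a large constant $M_2$, the process $V$ is a supermartingale until $X$ leaves $x$. Let $V_*$ be its value at that time or at $m_{j+1}$, whichever comes first. With $\Lambda=\log t_j$,
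$$E[V_*\mid\mathcal F_{m_j}]\le\nu(1+\epsilon)\Lambda+C.\tag{7}$$

Let $\Gamma$ be the event that $|(Y_m)_A|^2>t_j^{1-2\epsilon}$ for all $m\ge m_j$ and all $A$ with $|A|\ge3$. By Lemma 5(a), its conditional probability is $1-O(t_j^{-\epsilon/4})$. The union of two distinct pairs has at least three elements. On $\Gamma$, therefore, at most one pair at a time can have $|(Y_m)_{A_l}|^2\le t_j^{1-2\epsilon}/2$. It follows that
$$V_*\ge b_1\Lambda-C\quad\text{on }\Gamma,\qquad\text{where }b_1=(\nu-1)(1-2\epsilon).$$
If $j$ is idle, then $V_*$ is evaluated at a $t_{j+1}$-typical vector, so
$$V_*\ge b_2\Lambda-C,\qquad\text{where }b_2=\nu(1-\epsilon)(1+\delta).$$
In all cases $V_*\ge-M_2$. Together these give
$$V_*\ge\big(b_1\mathbf 1_\Gamma+(b_2-b_1)\mathbf 1\{j\text{ is idle}\}\big)\Lambda-C.$$
Comparing with (7), we obtain
$$P(j\text{ is idle}\mid\mathcal F_{m_j})\le\frac{\nu(1+\epsilon)-b_1}{b_2-b_1}+o(1)=\frac{1+O(\delta^2)}{1+\nu\delta+O(\delta^2)}+o(1),$$
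where the constants in $O(\delta^2)$ depend only on $\nu$. This proves (6).

Whether $j$ is idle is known at time $m_{j+1}$. So any $s$ given indices are all idle with probability at most $\rho^s$. If $X_n\ne x^*$ and no index is exceptional, then by (O3) all but at most $2^L$ of the indices $0,\dots,J-1$ are idle. Hence
$$P(X_n\ne x^*)\le(J+1)^{2^L}\rho^{\,J-2^L}+O\big((\log n)^{-\nu-1}\big).$$
The first term is $(\log n)^{\log\rho/\log(1+\delta)+o(1)}$, and $\log\rho/\log(1+\delta)\to-\nu$ as $\delta\to0$.

*Case 3, lower bound.* Choose $x\ne x^*$ and a block in which $x$ and $x^*$ differ. Start as in (O2), with $r$ a large constant. The optimum cannot appear before this block has a flip. Lemma 5(c) gives $P(X_n\ne x^*)\ge cn^{-1/2-\epsilon}$ for every fixed $\epsilon\in(0,1/2)$.

*Case 3, upper bound.* Fix an integer $J>2^L$. Put $\epsilon=J^{-2}$ and $t_j=\lfloor n^{j/J}\rfloor$ for $1\le j\le J$. By Lemmas 2(a) and 6(a), with probability $1-O(1/n)$ we have $|Y_{t_j}|^2\le t_j^{1+\epsilon}$ for all $j$.

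Now call $j<J$ idle if this inequality holds for $j$ and $X_{t_{j+1}}=X_{t_j}\ne x^*$. There are no traps. So Lemma 5(d) bounds the probability that $j$ is idle, given $\mathcal F_{t_j}$, by $Cn^{-(1/J-\epsilon)(1/2-\epsilon)}$. If all the inequalities hold and $X_n\neq x^*$, then at least $J-2^L$ indices are idle, by (O3). Thus
$$P(X_n\ne x^*)\le Cn^{-(J-2^L)(1/J-\epsilon)(1/2-\epsilon)}+O(1/n).$$
The exponent tends to $-1/2$ as $J\to\infty$. ■

The first consequence concerns the number of rates.

**Corollary 1** Suppose that the EA of Figure 1 satisfies Assumption 1 for every injective $f$. It finds the optimum of every injective $f$ almost surely if and only if $g\le2$. For every $g$ and every injective $f$, the expected number of evaluations needed is infinite.

**Proof.** If $g\le2$, then $\mathcal A(x)$ contains a pair for every trap $x$, so $\nu\ge1$. If $g\ge3$, let the second best string be the complement of the best. Then $\nu=0$. In all three cases of Theorem 1, $\sum_nF(n)=\infty$. ■

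The second answers our opening question. Let $F_{\mathrm{floor}}$ be the failure probability of the same EA when its rates are kept in $[p_0,1/2]$ for some $p_0>0$.

**Corollary 2** Under the hypotheses of Theorem 1, slowly cooled SA satisfies $F_{SA}(n)<F(n)$ for all large $n$. If $f$ has a local minimum other than $x^*$ with respect to single flips, then for all large $n$,
$$F_{\mathrm{floor}}(n)<F_{SA}(n)<F(n).$$

**Proof.** Theorem 1 gives $F(n)\ge n^{-1/2-o(1)}$, so the first claim follows from Lemma 1. The remaining inequality is Hart's argument [10]. With a floor, each offspring equals $x^*$ with conditional probability at least $p_0^L$. Thus $F_{\mathrm{floor}}$ decays exponentially, while $F_{SA}(n)\ge e^{-o(n)}$. ■

## 6 Discussion

These EAs can generate every string in every step, and they never discard their best string. Those two properties give Hart's exponential bound on a finite state space. Once the rates are part of the state and have no floor, they do not even give convergence.

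Within Assumption 1, no choice of population size, selection scheme, crossover or learning rate changes the exponents. By contrast, any positive floor restores an exponential bound. Corollary 1 separates two purposes of a floor. With one or two rates it is needed for a finite expected running time. With three or more it is also needed to guarantee that the optimum is found.

Like Hart's comparison, ours holds for a fixed problem as $n\to\infty$. The constants depend on $L$ and on the algorithm, and the limit in the first case of Theorem 1 may be very small. We make no claim about how soon SA moves ahead.

Several common variants lie outside the theorem. Schwefel's update [16] multiplies all rates by a common factor as well as by individual ones. This correlates the coordinates, so the independence used in Lemma 2(b) is lost. Recombination of the rates, tie-breaking by rate, and non-elitist replacement are also not covered, and ties in $f$ would allow neutral moves between traps. It remains open whether a common factor can restore almost sure convergence with three or more rates.
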